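# Few Partial Bids Suffice: A Proof by Rounding One Bid at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Kothari, Sandholm, and Suri showed that an exchange with $k$ divisible items and nonexclusive bundle bids has a surplus-maximizing matching with at most $k$ partial bids. They also showed that trade volume, subject to non-negative surplus, can be maximized with at most $k+1$. We give a short, self-contained proof that uses no theory of polytopes. A single step rounds one bid of an optimal matching to the nearer integer and keeps the matching optimal. Repeating this step proves both bounds and finds the matchings. The ingredients are classical, and the gain over the shortest standard arguments is modest. We also give brief proofs for single-item exchanges and for the NP-hardness of surplus maximization with XOR-bids.

## Introduction

In a combinatorial exchange, buyers and sellers name prices for bundles of goods, and the exchange decides which bids to accept. If every bid must be accepted whole or rejected, maximizing surplus is NP-hard (Rothkopf, Pekeč, & Harstad 1998). If bids may be accepted in part, the problem is a linear program, but an optimal solution may split many bids. The main theorem of Kothari, Sandholm, and Suri (2002), their Theorem 1, says that the number of split bids can be bounded in terms of the number of items alone.

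### Vertices vs. Rounding

The original proof counts the constraints that are tight at a vertex of the feasible polytope. It is brief because it quotes two facts: some vertex is optimal, and a vertex in $\mathbb{R}^n$ has $n$ independent tight constraints. These facts carry the difficulty. Two standard arguments supply what is needed.

The first passes to an extreme point, where a linear dependence among the fractional coordinates would permit a small move in both directions. Recent examples are Pinasco (2026, Lemma 2.1), who follows Ambrus, Bárány, and Grinberg (2016), and Chen, Mao, and Zhang (2026, Lemma 3.5). One must still show that an optimal extreme point exists, and then find one. Udell and Boyd (2016) do this in a more general setting by solving a second program with a random objective.

The second argument, known as *purification*, is the closest to ours. It takes a direction that preserves the constraints, orients it so that the objective does not fall, and follows it until some coordinate reaches a bound. See Kortanek and Zhu (1988), and Beck and Fiala (1981) for the same idea in discrepancy theory.

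We measure each coordinate's move in units of its distance to the nearer bound. This device is also known. Dupré la Tour (2026, Section 3.2), for example, uses it in a standard discrepancy rounding.

### Our Results

We prove the main theorem in full, including its computational claim. The existence proof uses two facts:

- Any $m+1$ vectors in $\mathbb{R}^m$ are linearly dependent.
- A linear function attains its maximum on a nonempty compact set.

Compared with the extreme-point argument, the proof needs no extreme point, no tie-breaking objective, and no "sufficiently small" perturbation. It is also its own algorithm. Compared with purification, it needs no choice of orientation and no separate treatment of rising and falling coordinates. Dividing a dependence by its largest coefficient does the work of the usual ratio test.

This is a streamlined form of purification, and we claim no new idea for it. The known proofs are already short, and we cannot certify that ours is simpler than every folklore variant. The savings are larger in the last two technical sections. There one function of one variable handles both single-item objectives, and one identity replaces the case analysis in the XOR reduction.

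## Multi-Item Exchanges

There are $n$ bids on $k\ge 1$ divisible items. Bid $i$ has a bundle $a_i\in\mathbb{R}^k$, in which units bought count positively and units sold count negatively. Its price $c_i$ is positive if the bidder pays and negative if the bidder is paid. A bid may both buy and sell. Let $u_i$ be the total number of units that it buys.

A *matching* accepts a fraction $x_i$ of each bid so that supply meets demand. Bid $i$, or coordinate $i$, is *partial* if $0<x_i<1$. The surplus and trade volume problems are

$$
\max \sum_i c_ix_i \quad\text{s.t.}\quad \sum_i x_ia_i=0,\quad x\in[0,1]^n, \tag{S}
$$

$$
\max \sum_i u_ix_i \quad\text{s.t.}\quad \sum_i x_ia_i=0,\quad \sum_i c_ix_i\ge 0,\quad x\in[0,1]^n. \tag{V}
$$

**Lemma 1** *Let $v_1,\dots,v_n\in\mathbb{R}^m$, and let $x\in[0,1]^n$ have more than $m$ partial coordinates. Then there is a vector $d$ with $\sum_i d_iv_i=0$ such that $x+d$ and $x-d$ lie in $[0,1]^n$, and $x+d$ has fewer partial coordinates than $x$.*

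PROOF. Let $e_i$ be the change that takes $x_i$ to the nearer of $0$ and $1$ (either one, if $x_i=\frac12$). The vectors $e_iv_i$ with $i$ partial number more than $m$, so they satisfy a nontrivial relation $\sum z_ie_iv_i=0$. Divide it by a coefficient $z_j$ of largest absolute value, so that $z_j=1$ and every $|z_i|\le 1$. Put $d_i=z_ie_i$ for partial $i$, and $d_i=0$ otherwise.

Since $|d_i|\le|e_i|=\min(x_i,1-x_i)$, both $x+d$ and $x-d$ lie in $[0,1]^n$. Integral coordinates do not move, and $x_j+d_j=x_j+e_j$ is $0$ or $1$. □

Now take either program. Its feasible set is compact and contains $0$, so it has an optimal solution $x$. For (S), let $m=k$ and $v_i=a_i$. For (V), let $m=k+1$ and $v_i=(a_i,c_i)$.

If $x$ has more than $m$ partial bids, take $d$ from Lemma 1. Because $\sum_i d_iv_i=0$, both $x+d$ and $x-d$ are feasible. Their objective values average to that of $x$, and neither exceeds it, so $x+d$ is optimal too. Replace $x$ by $x+d$ and repeat. After at most $n$ steps, at most $m$ partial bids remain.

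No step is needed if $x$ is an optimal vertex, such as the simplex method returns, because a step would exhibit $x$ as the midpoint of two distinct feasible points. We have proved the main theorem.

**Theorem 1** *For any $n$ nonexclusive bundle bids on $k$ divisible items, some optimal solution of* (S) *has at most $k$ partial bids, and some optimal solution of* (V) *has at most $k+1$. Each can be found by solving its linear program once. An optimal vertex already meets the bound, and any other optimal solution meets it after at most $n$ rounding steps.*

The proof is unchanged under free disposal, where the balance constraint becomes $\sum_i x_ia_i\le0$, since a step does not alter the left-hand side.

**Size of the programs.** Program (S) has $n$ variables and $2n+k$ constraints. The original statement gives this count for (V) as well, although (V) as written has one more constraint. To recover the count, use one balance equation to eliminate a variable, or delete the equation if it is trivial.

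**Running time.** For rational data the procedure takes polynomial time. We use two standard results, for this claim only. A rational linear program with an optimal solution can be solved exactly in polynomial time (Khachiyan 1979). A nonzero integer relation among dependent rational vectors can be found in polynomial time (Edmonds 1967).

In each step, find such a relation $\sum y_iv_i=0$ among the partial bids, and start from $z_i=y_i/e_i$. The length of $y$ is polynomial in the length of the bids, independently of $x$. The resulting move is $d=(e_j/y_j)\,y$, so a step multiplies a common denominator of $x$ by $|y_j|$. All numbers therefore keep polynomial length over $n$ steps.

**Sharpness.** One instance, a variant of the example in the original paper, shows that neither bound can be lowered. Buyer 1 offers $2k$ for one unit of every item. Buyer 2 offers $0$ for two units of every item. Each item has one seller, who asks $3$ for three units of it.

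If the buyers are accepted to fractions $x_1$ and $x_2$, every seller is accepted to the fraction $(x_1+2x_2)/3$. The surplus is $k(x_1-2x_2)$ and the volume is $k(x_1+2x_2)$. The only optimum of (S) is $(x_1,x_2)=(1,0)$, where all $k$ sellers are partial. The only optimum of (V) is $(1,\frac12)$, where buyer 2 is partial as well.

## Single-Item Exchanges

Let $k=1$, and suppose each bid buys or sells a positive quantity. List the buyers by decreasing unit price and the sellers by increasing unit price. Let $T$ be the smaller of total demand and total supply.

For $0\le t\le T$, let $M(t)$ be the matching that trades the first $t$ units of each list, and let $\sigma(t)$ be its surplus. This is the greedy rule for the fractional knapsack problem (Dantzig 1957), applied on both sides. The matching $M(t)$ uses the $t$ highest-priced units of demand and the $t$ cheapest units of supply, so no matching of volume $t$ has larger surplus. It has at most one partial bid on each side.

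Call $t\in[0,T]$ a *breakpoint* if it is $0$ or a prefix sum of the quantities in either list. In particular, $T$ is a breakpoint. The function $\sigma$ is continuous and is linear between consecutive breakpoints, so it attains its maximum at one of them. There one side has no partial bid, and $M(t)$ solves (S).

The largest $t$ with $\sigma(t)\ge0$ exists because $\sigma(0)=0$, and for this $t$ the matching $M(t)$ solves (V). After sorting, one pass through the two lists computes $\sigma$ at every breakpoint, and hence both values of $t$.

**Theorem 2** *For $n$ nonexclusive buy or sell bids on one divisible item, $O(n\log n)$ arithmetic operations and comparisons suffice to solve* (S) *with at most one partial bid, and* (V) *with at most one partial buyer and one partial seller.*

The surplus algorithm is that of Kothari, Sandholm, and Suri, and only its proof is shortened. Their volume algorithm pairs a buyer with a seller only when the buyer's unit price is at least the seller's. That requirement is stricter than the non-negative total surplus in (V). On the instance above with $k=1$, their algorithm trades one unit, while (V) has value two.

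## Exchanges with XOR-Bids

An XOR-bid lists alternatives, of which at most one may be accepted, possibly in part. The following construction is due to Kothari, Sandholm, and Suri, and we write it with total prices.

Take a subset sum instance with positive integers $b_1,\dots,b_n$ and target $Z$, and fix an integer $A>1$. One seller offers $n+Z$ units of a single item at price zero. Buyer $i$ offers either $A$ for one unit or $A+b_i$ for $b_i+1$ units.

**Theorem 3** *This exchange has surplus at most $nA+Z$. The bound is attained if and only if some subset of the $b_i$ sums to $Z$, and then only by matchings with no partial bid. Hence maximizing surplus with XOR-bids is NP-hard for a single item, however many partial bids are permitted.*

PROOF. The price of every alternative exceeds its number of units by exactly $A-1$. Let $x_i$ be the accepted fraction of the alternative chosen for buyer $i$, with $x_i=0$ if none is chosen. Then

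$$
\text{surplus}=\text{units sold}+(A-1)\sum_i x_i\;\le\;(n+Z)+(A-1)n=nA+Z .
$$

Equality holds exactly when all $n+Z$ units are sold and every $x_i=1$. This says that no bid is partial and that the $b_i$ of the buyers who receive their larger alternative sum to $Z$. Subset sum is NP-complete (Karp 1972), which gives the last claim. □

## Conclusions

The bounds $k$ and $k+1$, and the procedure that attains them, come from one linear dependence scaled so that its largest coefficient rounds a bid.

This use of linear algebra cannot be avoided, because Theorem 1 implies the fact that it uses. Suppose $a_1,\dots,a_{k+1}\in\mathbb{R}^k$ were independent. Give each of these bundles price $0$, and add a bid with bundle $-\frac12\sum_i a_i$ and price $1$. The only optimum of (S) would accept the new bid in full and exactly half of each of the other $k+1$, contradicting the theorem.
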